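# Satisficing and the Statistical Price of Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when over-fitting gives a frequentist decision maker a reason to satisfice, that is, to use a coarse menu of actions. She forecasts an outcome with a rule that is monotone in one finely graded observable, and her loss is a nondecreasing concave function of the error. For every such loss, every sample size and every well-spread menu, we determine the worst-case discrepancy between empirical and true performance up to universal constants. Refining the menu costs a bounded factor if and only if the loss passes an integral test, whose borderline is $\sqrt{s/\log\log(1/s)}$ for an error of size $s$. Under square-root loss, $k$ actions and $t\ge k$ observations give a discrepancy of order $\sqrt{(\log\log k)/t}$. Under absolute loss, adding intermediate actions costs nothing, contrary to the satisficing theorem of Al-Najjar and Pai (2009). For power losses other than the square root, satisficing cannot reduce worst-case regret by more than a factor that depends only on the exponent.

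## Contents

1. Introduction
2. The Model
3. Many Actions, Little Over-fitting
4. The Price of Precision
5. Satisficing and Regret
6. Menus, Attributes, and the Worst Case

A. A Technical Primer on Random Signs

B. Proofs of Theorems in Section 4

C. Proof of the Proposition in Section 5

---

"*De minimis non curat lex.*"¹

## 1 Introduction

Decisions are often less precise than they could be. A firm that can measure output to the unit plans to the nearest thousand, and an analyst who could report a number reports one of a few grades. Simon (1955) attributed such *satisficing* to the cost of computation and search.

Al-Najjar and Pai (2009) propose a statistical explanation. A decision maker selects a set of rules, her *frame*, and then adopts the rule in it that did best on past data. She trusts a frame only if its *empirical discrepancy* is small, meaning that the sample performance of all its rules is close to their true performance, whatever the environment. A coarser menu of actions leaves fewer rules, and so appears to protect against over-fitting.

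This argument counts actions but ignores how much they differ. Neighboring forecasts earn nearly the same payoff, so the freedom to choose between them may do little harm. That suggests three questions:

- How much over-fitting is caused by the precision of the menu?
- Which preferences make precision costly?
- Does a decision maker who satisfices make better decisions?

We study them in Al-Najjar and Pai's model of satisficing, where rules are monotone in a single ordered observable that takes at least as many values as there are actions. We allow the loss from an error of size $s$ to be any nondecreasing concave function $\rho(s)$.

Our main result answers the first question. To errors of size $2^{-n}$ attach the number $b_n=2^{n/2}\rho(2^{-n})$. Keep the scales that both the menu and the $t$ observations can resolve, and sort these numbers as $b_{(1)}\ge b_{(2)}\ge\cdots$. If the actions in the menu are not bunched together, the discrepancy equals

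$$\frac{1}{\sqrt t}\,\max_r\; b_{(r)}\sqrt{\log_2(r+1)}$$

up to universal constants. Entropy methods bound it by the *sum* of the $b_n$, divided by $\sqrt t$. We show that in no environment can a monotone rule exploit the scales additively.

The formula also answers the second question. Arbitrary precision costs only a bounded factor exactly when $\rho$ passes an integral test. The loss $s^\alpha$ passes for $\alpha>1/2$ and fails for $\alpha\le 1/2$. The statistical motive for satisficing therefore requires great sensitivity to *small* errors. It is absent under absolute loss, the case for which it was originally proposed.²

On the third question, we show that for power losses with $\alpha\neq1/2$, no procedure improves on the worst-case regret of fitting with the full menu by more than a factor depending on $\alpha$. For general concave losses the possible gain is at most of order $\sqrt{\log\log t}$. We do not determine whether such a gain is available at $\alpha=1/2$.

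¹ "The law does not concern itself with trifles." Legal maxim.

² Our references are to the March 2009 version of their paper. A revision was published in 2014, and we make no claim about the statements in that version.

## 2 The Model

The outcomes and actions are $Y=A=\{0,\frac1K,\dots,1\}$. The observables are $X=\{1,\dots,|X|\}$ with the usual order, and $|X|>K$. The payoff is

$$u(y,a)=-\rho(|y-a|),$$

where $\rho:[0,1]\to[0,1]$ is concave and nondecreasing, with $\rho(0)=0$ and $\rho(1)=1$. A jump at zero is allowed. The leading examples are the *power losses* $\rho(s)=s^\alpha$, $0\le\alpha\le1$, where $\alpha=0$ means that every error costs one. Concavity implies that $\rho$ is subadditive and that $\rho(s)/s$ is nonincreasing.

An *environment* is a distribution $P$ on $X\times Y$. A rule $f:X\to A$ has true performance $E_Pf\equiv E_P\,u(y,f(x))$. The decision maker sees an i.i.d. sample $s^t$ of size $t$, with empirical distribution $\nu(s^t)$. The empirical discrepancy of a frame $\mathcal F$ is

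$$\Delta_t(\mathcal F)\equiv\sup_P\int\max_{f\in\mathcal F}\big|E_{\nu(s^t)}f-E_Pf\big|\,dP^t .$$

A decision maker with tolerance $\epsilon$ accepts $\mathcal F$ if $\Delta_t(\mathcal F)\le\epsilon$.

**Definition 1** *A* menu with $k$ steps *is a set $B\subseteq A$ of $k+1\ge2$ actions. Its* satisficing frame *$\mathcal F_B$ consists of all nondecreasing rules $f:X\to B$. The menu is* well spread *if any two of its actions are at least $1/(2k)$ apart.*

The full menu $A$ is well spread. So is the nearly even menu $\{\lfloor iK/k\rfloor/K:0\le i\le k\}$, for every $k\le K$.

Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line, and $k\wedge t=\min\{k,t\}$.

## 3 Many Actions, Little Over-fitting

### 3.1 Illustration: Absolute Loss

**Proposition 1** *Let $\rho(s)=s$. For every $t$ and every menu $B$ containing $0$ and $1$,*

$$\Delta_t(\mathcal F_B)=\Delta_t(\mathcal F_{\{0,1\}}).$$

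To see this, put $y^z=\mathbf 1\{y>z\}$ and $f^z=\mathbf 1\{f>z\}$. Then $f^z\in\mathcal F_{\{0,1\}}$ and

$$|y-f(x)|=\int_0^1|y^z-f^z(x)|\,dz .$$

The law of $(x,y^z)$ is itself an environment. Moving the maximum over $f$ inside the integral therefore gives $\Delta_t(\mathcal F_B)\le\Delta_t(\mathcal F_{\{0,1\}})$. The reverse inequality holds by inclusion.³

The frame $\mathcal F_{\{0,1\}}$ consists of threshold rules, and its discrepancy is of order $1/\sqrt t$. Hence a sample of order $\epsilon^{-2}$ makes every menu acceptable, however fine. This contradicts Theorem 3 of Al-Najjar and Pai (2009). That theorem asserts, for this loss, that the size of an acceptable menu is bounded in terms of $\epsilon$ and $t$, and that sufficiently fine grids keep the discrepancy above a fixed level.⁴

³ Writing a monotone rule as an average of thresholds is a standard device. For related work on monotone rules in treatment choice, see Kitagawa, Sakaguchi, and Tetenov (2021).

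⁴ Their proof applies a lower bound of Li, Long, and Srinivasan (2001). That bound holds for suitably chosen classes of a given pseudo-dimension, and not for every such class. Pseudo-dimension disregards the size of payoff differences.

### 3.2 Over-fitting, Scale by Scale

For a general loss, the following intuition identifies the relevant quantities. Cut the range of actions into $2^n$ stretches. A monotone rule can make a separate choice on each stretch, and each choice changes the loss by about $\rho(2^{-n})$ on about $t2^{-n}$ observations. Each choice thus captures sampling noise of size $\rho(2^{-n})\sqrt{t2^{-n}}$. Together they distort average performance by $b_n/\sqrt t$, where

$$b_n\equiv2^{n/2}\rho(2^{-n}).$$

For a well-spread menu, classical tools give

$$c\max_{2^n\le k\wedge t}b_n\;\le\;\sqrt t\,\Delta_t(\mathcal F_B)\;\le\;C\sum_{2^n\le k\wedge t}b_n. \tag{1}$$

The left side comes from a single scale. The right side comes from chaining with the entropy bound for monotone functions (van der Vaart and Wellner (1996), Theorem 2.7.5). The two agree when one scale dominates, as it does for power losses with $\alpha\ne1/2$. Under square-root loss every $b_n$ equals one, and (1) leaves open the whole range from a constant to $\log(k\wedge t)$.

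The general bounds based on scale-sensitive dimensions, due to Rudelson and Vershynin (2006) and to Alon, Hanneke, Moran, and Waknine (2026), do not close this gap. They use the richness of a class at each scale, whereas the issue here is how the scales interact.

## 4 The Price of Precision

### 4.1 A Formula for the Discrepancy

**Definition 2** *For $m\ge1$ let $N=\lfloor\log_2m\rfloor$, and let $b_{(1)}\ge\dots\ge b_{(N+1)}$ be the numbers $b_0,\dots,b_N$ in decreasing order. The* price of precision $m$ *is*

$$\Lambda(m)\equiv\max_{1\le r\le N+1}b_{(r)}\sqrt{\log_2(r+1)} .$$

The function $\Lambda$ is nondecreasing, and $\Lambda(1)=1$.

**Theorem 2** *For every loss $\rho$ as in Section 2, every $t$, and every well-spread menu $B$ with $k$ steps,*

$$c\,\frac{\Lambda(k\wedge t)}{\sqrt t}\;\le\;\Delta_t(\mathcal F_B)\;\le\;C\,\frac{\Lambda(k\wedge t)}{\sqrt t}.$$

*The upper bound holds for all menus with $k$ steps, well spread or not.*

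For power losses, with $m=k\wedge t$, the theorem gives the following orders. The constants in the table may depend on $\alpha$.

| Exponent | Order of $\Delta_t(\mathcal F_B)$ |
|---|---|
| $1/2<\alpha\le1$ | $1/\sqrt t$ |
| $\alpha=1/2$ | $\sqrt{\log\log(m+2)}\,/\sqrt t$ |
| $0\le\alpha<1/2$ | $m^{1/2-\alpha}/\sqrt t$ |

These orders translate into predictions about behavior. Suppose $K\ge t$. For $\alpha>1/2$, the sample sizes needed to accept two well-separated actions and to accept all actions differ by a bounded factor. For $\alpha<1/2$ and $t^{-1/2}\ll\epsilon\ll t^{-\alpha}$, the largest acceptable well-spread menu has of order $(\epsilon^2t)^{1/(1-2\alpha)}$ actions. For $\alpha=1/2$ and $1\ll\epsilon^2t\ll\log\log t$, its size is doubly exponential in $\epsilon^2t$.

### 4.2 The Square-Root Threshold

Say that *precision is cheap* for the loss $\rho$ if the ratio $\Delta_t(\mathcal F_A)/\Delta_t(\mathcal F_{\{0,1\}})$ is bounded over all $K$, $X$ and $t$.

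**Theorem 3** *Let $\rho$ be as in Section 2.*

1. *Precision is cheap if and only if, for some $\lambda>0$,*
$$\int_0^1\exp\Big(-\frac{\lambda s}{\rho(s)^2}\Big)\frac{ds}{s}<\infty. \tag{2}$$
2. *If $\rho$ is continuous at zero, then $\sup_{K,X}\Delta_t(\mathcal F_A)\to0$ as $t\to\infty$. Otherwise $\Delta_t(\mathcal F_A)\ge c\,\rho(0+)$ whenever $K\ge t$.*

For example, suppose $\rho(s)$ is proportional to $\sqrt s\,(\log\log\frac1s)^{-\beta}$ near zero. Then precision is cheap exactly when $\beta\ge1/2$.

Part 2 identifies when the phenomenon described by Al-Najjar and Pai does occur. A sufficiently fine grid overwhelms any given sample precisely when an arbitrarily small miss carries a fixed penalty.

### 4.3 Payoffs with a Reference Point

The proof does not use the symmetry of the loss. It requires only that the payoff be smooth away from one point.

**Theorem 4** *Let $\rho$ be as in Section 2, and let $u:Y\times[0,1]\to[-1,1]$ satisfy, for all $y$ and $a\le a'$,*

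$$|u(y,a)-u(y,a')|\le\rho(a'-a), \tag{3}$$

$$|u(y,a)-u(y,a')|\le\frac{\rho(s)}{s}(a'-a)\quad\text{if } \operatorname{dist}(y,[a,a'])\ge s>0. \tag{4}$$

*Then $\Delta_t(\mathcal F_B)\le C\Lambda(k\wedge t)/\sqrt t$ for every menu with $k$ steps. Suppose further that $B$ is well spread and that, for some $\kappa\in(0,1]$,*

$$|u(y,a)-u(y,y)|\ge\kappa\,\rho(y-a)\quad\text{for all } a\le y. \tag{5}$$

*Then $\Delta_t(\mathcal F_B)\ge c\kappa^2\Lambda(k\wedge t)/\sqrt t$.*

After rescaling, these conditions hold for the loss-averse value function of Tversky and Kahneman (1992), applied to $a-y$ with a common exponent $\alpha$ for gains and losses. Their estimate, $\alpha=0.88$, lies well inside the range where precision is cheap.

### 4.4 Discussion

*Where the iterated logarithm comes from:* In the environment used for the lower bound, the outcome is a strictly increasing function of the observable. A rule can forecast exactly, or it can pool an interval of observables on one action. If $r$ scales are comparably important, a typical observable lies in some interval whose sampling error is of order $\sqrt{\log r}$ standard deviations. The rule pools such intervals. This covering argument is borrowed from the study of the variation of Brownian motion and random walks; see Taylor (1972), Qian (1998), and Lewko and Lewko (2015).

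*Why no environment is worse:* Those results concern a process on a line. In a general environment the observations are scattered in the plane, and there is no single curve from which to measure a rule's departures. We construct such curves from the quantiles of the most misleading rule, viewed as a random function of the noise.⁵ The quantile curves cut the plane into $2^j$ bands at depth $j$. At each depth an observation matters for at most two bands, and the rule visits a given band with probability at most $2^{-j}$. Monotonicity bounds the rule's expected movement within all the bands together. Depth $j$ therefore contributes only a fraction of order $\sqrt{(j+1)2^{-j}}$ of the bound, and these fractions are summable.

⁵ The general idea of using the law of the maximizer to bound a supremum goes back to Fernique; see Talagrand (2021).

## 5 Satisficing and Regret

A large discrepancy need not mean that a coarser frame would lead to better choices. To compare choices, call any possibly randomized map from samples to rules $\hat f:X\to A$ a *procedure*. Its *worst-case regret* is

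$$\sup_P\Big(\max_{f\in\mathcal F_A}E_Pf-\mathbb E\,[E_P\hat f]\Big).$$

Procedures include fitting within any satisficing frame, even one selected after seeing the data.

**Proposition 5** *In the model of Section 2, let $m=K\wedge t$ and $\bar b=\max_{2^n\le m}b_n$. Every procedure has worst-case regret at least $\bar b/(32\sqrt t)$. Choosing the empirically best rule in $\mathcal F_A$ has worst-case regret at most $C\Lambda(m)/\sqrt t$.*

For a power loss with $\alpha\ne1/2$ the sequence $b_n$ is geometric, so $\Lambda(m)/\bar b$ is bounded. Fitting with the full menu is then optimal up to a factor depending on $\alpha$. This holds even for $\alpha<1/2$, where satisficing can reduce the discrepancy greatly.

In general $\Lambda(m)/\bar b\le\sqrt{\log_2(2+\log_2t)}$. Under square-root loss a gap of this order remains between our two bounds on regret, although the order of the discrepancy is known exactly.

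## 6 Menus, Attributes, and the Worst Case

*Uneven menus:* The lower bound needs some condition on spacing, since bunched actions can behave like a single one. Theorem 2 shows that, among menus of a given size, the well-spread ones over-fit the most, up to a constant.

*Several attributes:* Suppose $X$ is only partially ordered and is a union of $w$ chains. Applying inequality (B.7) below to each chain, and then Cauchy–Schwarz, gives the upper bound of Theorem 2 with an extra factor $\sqrt w$. We do not claim a matching lower bound for every partial order.

*The worst case:* The criterion $\Delta_t$ takes a supremum over environments. A decision maker who knows more about her environment may find precision cheap even when (2) fails.

## A A Technical Primer on Random Signs

The symbol $\sigma$, with any indices, denotes independent uniform signs. We use two standard results.

*Symmetrization.* Let $|u|\le1$, and put

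$$R_P(\mathcal F)=\frac1t\,\mathbb E\max_{f\in\mathcal F}\Big|\sum_{i=1}^t\sigma_iu(y_i,f(x_i))\Big|,$$

with the sample drawn from $P$. Then

$$\tfrac12\Delta_t(\mathcal F)\le\sup_PR_P(\mathcal F)\le2\Delta_t(\mathcal F)+t^{-1/2}. \tag{A.1}$$

See van der Vaart and Wellner (1996), Lemmas 2.3.1 and 2.3.6. The term $t^{-1/2}$ accounts for removing the centering in the latter.

*Dudley's bound.* If a finite set $T\subset\mathbb R^t$ can be covered by $\mathcal N(\eta)$ Euclidean balls of radius $\eta$, then

$$\mathbb E\max_{z\in T}\sum_i\sigma_iz_i\le C\int_0^\infty\sqrt{\ln\mathcal N(\eta)}\,d\eta .$$

See Ledoux and Talagrand (1991), Chapter 11.

The next lemma is a form of the contraction principle. The argument is that of Meir and Zhang (2003) and Maurer (2016).

**Lemma A.1** *Let $p$, $\psi_i$ and $\Psi_{il}$ be finitely many real functions on a finite set. Suppose that $|\psi_i(f)-\psi_i(f')|\le\max_l|\Psi_{il}(f)-\Psi_{il}(f')|$ for all $i,f,f'$. Then*

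$$\mathbb E\max_f\Big[\sum_i\sigma_i\psi_i(f)-p(f)\Big]\le\mathbb E\max_f\Big[\sum_{i,l}\sigma_{il}\Psi_{il}(f)-p(f)\Big].$$

**Proof of Lemma A.1:** We replace one index $i$ at a time. Condition on the other signs, and let $H$ collect the other terms. Then

$$2\,\mathbb E\max_f[\sigma_i\psi_i+H]=\max_{f,f'}\big[\psi_i(f)-\psi_i(f')+H(f)+H(f')\big].$$

Apply the hypothesis at a maximizing pair, and exchange $f$ and $f'$ if necessary. For some $l$, the right side is at most $2\,\mathbb E\max_f[\sigma_{il}\Psi_{il}+H]$. By Jensen's inequality, adding the centered terms for the other values of $l$ cannot decrease this. ■

**Lemma A.2** *Suppose at least $s$ of the real weights $w_i$ satisfy $|w_i|\ge w$, and let $1\le p\le s$ be an integer. Then*

$$\mathbb P\Big(\sum_i\sigma_iw_i\ge w\sqrt{ps/8}\Big)\ge16^{-p}.$$

**Proof of Lemma A.2:** Split the indices into $p$ groups, each containing at least $s/(2p)$ of the large weights. The sum $Z$ over a group is symmetric and has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $Z\ge\frac12w\sqrt{s/(2p)}$ with probability at least $3/32$. The groups are independent. ■

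## B Proofs of Theorems in Section 4

We begin with four lemmas, the last of which is the main step. Write $\rho_n=\rho(2^{-n})$. For a nonnegative sequence $h=(h_1,\dots,h_s)$, set $h_0=h_{s+1}=0$ and define its *total rise*

$$V(h)=\sum_{i=1}^s(h_i-h_{i-1})_+=\sum_{i=1}^s(h_i-h_{i+1})_+=\frac12\sum_{i=1}^{s+1}|h_i-h_{i-1}|.$$

Passing to a subsequence cannot increase $V$.

The first lemma is a random-walk form of estimates for truncated variation (Łochowski (2011)). Its proof uses the link with two-sided reflection described by Miłoś (2013).

**Lemma B.1** *For all $\beta,\gamma>0$,*

$$\mathbb E\max_{h\in[0,1]^s}\Big[\sum_{i=1}^s\sigma_ih_i-\beta V(h)-\gamma\sum_{i=1}^sh_i\Big]\le\frac{\gamma s}{e^{2\beta\gamma}-1}.$$

**Proof of Lemma B.1:** Let $R_0=0$ and $\tilde R_i=R_{i-1}+\sigma_i-\gamma$. Let $R_i$ be the point of $[0,\beta]$ nearest to $\tilde R_i$, and put $U_i=(\tilde R_i-\beta)_+$. Then $\sigma_i-\gamma\le R_i-R_{i-1}+U_i$. Summation by parts gives, for every $h\in[0,1]^s$,

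$$\sum_i(\sigma_i-\gamma)h_i\le\sum_iR_i(h_i-h_{i+1})+\sum_iU_i\le\beta V(h)+\sum_iU_i .$$

To bound the last sum, let $\phi(z)=e^{2\gamma z}-2\gamma z$. This function is convex with its minimum at zero, so

$$\phi(\tilde R_i)\ge\phi(R_i)+\phi'(\beta)U_i .$$

Since $\mathbb Ee^{2\gamma(\sigma_i-\gamma)}\le1$, we also have $\mathbb E\phi(\tilde R_i)\le\mathbb E\phi(R_{i-1})+2\gamma^2$. Summing over $i$ and using $\phi(R_s)\ge\phi(R_0)$ yields

$$2\gamma(e^{2\beta\gamma}-1)\,\mathbb E\sum_iU_i\le2\gamma^2s. \qquad ■$$

For an open interval $J=(\underline q,\overline q)\subseteq[0,1]$, let $d_J(a)=\min\{a-\underline q,\overline q-a\}_+$. Call a function $\psi$ on $[0,1]$ *adapted to $J$* if

$$|\psi(a)|\le2\rho(d_J(a))\quad\text{for all } a, \tag{B.1}$$

$$|\psi(a)-\psi(a')|\le2\frac{\rho(s)}s|a-a'|\quad\text{if } d_J\ge s>0\text{ on }[a,a']. \tag{B.2}$$

In particular, $\psi$ vanishes outside $J$. Given a function $\ell$, let $\Gamma_J\ell$ vanish outside $J$ and, on $J$, equal $\ell$ minus the affine function that agrees with $\ell$ at $\underline q$ and $\overline q$.

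**Lemma B.2** *Let $\ell=u(y,\cdot)$ satisfy (3) and (4).*

1. *If $y\notin J$, then $\Gamma_J\ell$ is adapted to $J$.*
2. *If $q\in[\underline q,\overline q]$ divides $J$ into $J'=(\underline q,q)$ and $J''=(q,\overline q)$, then $T=\Gamma_J\ell-\Gamma_{J'}\ell-\Gamma_{J''}\ell$ is adapted to $J$, wherever $y$ lies.*

**Proof of Lemma B.2:** Let $a\in J$ be at distances $d\le d'$ from the two endpoints. By (3),

$$|\Gamma_J\ell(a)|\le\frac{d'\rho(d)+d\rho(d')}{d+d'}\le2\rho(d).$$

Thus $\Gamma_J\ell$ satisfies (B.1) wherever $y$ lies. Suppose now that $y\notin J$ and $d_J\ge s$ on $[a,a']$. Then (4) applies on $[a,a']$, and the affine part has slope at most $\rho(|J|)/|J|\le\rho(s)/s$ in absolute value. This proves part 1.

For part 2, note that $T=0$ if $q$ is an endpoint. Otherwise $T$ is a tent: it is continuous, affine on $J'$ and on $J''$, zero outside $J$, and $|T(q)|=|\Gamma_J\ell(q)|\le2\rho(d_J(q))$. For $a\in J'$,

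$$|T'(a)|\le\frac{2\rho(|J'|)}{|J'|}\le\frac{2\rho(d_J(a))}{d_J(a)}.$$

If $d_J(a)=a-\underline q$, multiplying by $d_J(a)$ gives (B.1). If not, then $d_J(a)\ge d_J(q)$, and (B.1) follows from $|T(a)|\le|T(q)|$. The argument on $J''$ is symmetric, and the bounds on the slope give (B.2). ■

Fix $N$ and let $D=\{0,2^{-N},2\cdot2^{-N},\dots,1\}$. We compare adapted functions with a fixed family of simple ones. Define

$$g^1_J(a)=\min\{a-\underline q,\,2(\overline q-a)\}_+,\qquad g^2_J(a)=\min\{2(a-\underline q),\,\overline q-a\}_+ .$$

If $a,\underline q,\overline q\in D$, both values lie in $D$. For $0\le n\le N$, let $\chi_n$ be the function that rises linearly from $0$ at $2^{-n-1}$ to $1$ at $2^{-n}$, falls linearly to $0$ at $2^{-n+1}$, and vanishes elsewhere. For $g,g'\in D$,

$$\sum_n\chi_n(g)=\mathbf 1\{g>0\},\qquad\sum_n2^{-n}\chi_n(g)=g,\qquad\sum_n2^{-n}|\chi_n(g)-\chi_n(g')|\le3|g-g'|. \tag{B.3}$$

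The last inequality holds because $\sum_n2^{-n}|\chi_n'|\le3$ almost everywhere.

**Lemma B.3** *There is a universal constant $C_0$ such that, if $J$ has endpoints in $D$ and $\psi$ is adapted to $J$, then for all $a,a'\in D$,*

$$|\psi(a)-\psi(a')|\le C_0\max_{\iota\in\{1,2\},\;0\le n\le N}\rho_n\big|\chi_n(g_J^\iota(a))-\chi_n(g_J^\iota(a'))\big| .$$

**Proof of Lemma B.3:** All the functions vanish outside $J$, so we may assume $a,a'\in[\underline q,\overline q]$. Put

$$\eta=\max\{d_J(a),d_J(a')\},\qquad\delta=\min\{|a-a'|,\,|J|-|a-a'|\}.$$

If either is zero, there is nothing to prove. We first claim that

$$|\psi(a)-\psi(a')|\le8\,\delta\,\rho(\eta)/\eta. \tag{B.4}$$

If $\delta\ge\eta/2$, this follows from (B.1). If $\delta<\eta/2$, then $\delta=|a-a'|$, because $|J|-|a-a'|\ge\eta$. Hence $d_J\ge\eta/2$ between $a$ and $a'$, and (B.2) applies.

As $a$ crosses $J$, the point $(g^1_J(a),g^2_J(a))$ travels once around the triangle with vertices $(0,0)$, $|J|(\frac13,\frac23)$ and $|J|(\frac23,\frac13)$. Its speed in the maximum norm is between 1 and 2. The shape of this triangle is fixed, so the distance between two of its boundary points is at least a universal multiple of the shorter arc joining them. Hence, for some $\iota$, the two values of $g_J^\iota$ at $a$ and $a'$, labeled so that $g>g'$, satisfy $g-g'\ge c\delta$. Also $g\le2\eta$, so $\rho(g)/g\ge\rho(\eta)/(2\eta)$. By (B.4) and then (B.3),

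$$|\psi(a)-\psi(a')|\le C\frac{\rho(g)}g(g-g')\le C\frac{\rho(g)}g\sum_{n:\chi_n(g)>0}2^{-n}|\chi_n(g)-\chi_n(g')| .$$

The sum has at most two terms. Each has $g/2<2^{-n}<2g$, and therefore $2^{-n}\rho(g)/g\le2\rho_n$. ■

Let $\mathcal M(D)$ denote the set of nondecreasing sequences $f=(f_1,\dots,f_t)$ with values in $D$.

**Lemma B.4** *Let $u$ satisfy (3) and (4). Fix any $y_1,\dots,y_t$, and put $\ell_i=u(y_i,\cdot)$ and $\Lambda=\Lambda(2^N)$. Then*

$$\mathbb E\max_{f\in\mathcal M(D)}\sum_{i=1}^t\sigma_i\ell_i(f_i)\le C\Lambda\sqrt t .$$

**Proof of Lemma B.4:** Let $F$ be a maximizer, chosen as a function of the signs. The proof has five steps.

*Step 1: Quantile bands.* Put $q_i(0)=0$, $q_i(1)=1$, and

$$q_i(v)=\min\{a\in D:\mathbb P(F_i\le a)\ge v\},\qquad0<v<1.$$

These numbers are non-random, and nondecreasing in both $i$ and $v$. A dyadic interval $\omega=[v,v+2^{-j}]\subseteq[0,1]$ is said to have *depth* $j$. Its *band* at $i$ is

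$$J_{\omega i}=(\underline q_{\omega i},\overline q_{\omega i})=\big(q_i(v),\,q_i(v+2^{-j})\big).$$

For fixed $i$, the bands of a given depth are disjoint. Because they are open,

$$\mathbb P(F_i\in J_{\omega i})\le2^{-j}. \tag{B.5}$$

*Step 2: Decomposing the payoffs.* Fix $i$. Choose nested dyadic intervals $\omega_0\supset\omega_1\supset\cdots$, with $\omega_j$ of depth $j$ and $\underline q_{\omega_ji}\le y_i\le\overline q_{\omega_ji}$. Let $\omega'_{j+1}$ be the other half of $\omega_j$. Its band does not contain $y_i$.

Write $\Gamma_\omega$ for $\Gamma_{J_{\omega i}}\ell_i$, and set $T_j=\Gamma_{\omega_j}-\Gamma_{\omega_{j+1}}-\Gamma_{\omega'_{j+1}}$. If $L_i$ is the affine function agreeing with $\ell_i$ at $0$ and $1$, then

$$\ell_i=L_i+\sum_{j=0}^t\big(T_j+\Gamma_{\omega'_{j+1}}\big)+\Gamma_{\omega_{t+1}}.$$

Every sign pattern has probability $2^{-t}$, so by (B.5) the last term always vanishes at $F_i$. By Lemma B.2 we can therefore write

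$$\sum_i\sigma_i\ell_i(F_i)=\sum_i\sigma_iL_i(F_i)+\sum_\omega\sum_{i\in G_\omega}\sigma_i\psi_{\omega i}(F_i),$$

where $\psi_{\omega i}$ is adapted to $J_{\omega i}$, and each $i$ belongs to at most two of the sets $G_\omega$ of any given depth. The sets $G_\omega$ and the functions $\psi_{\omega i}$ are non-random.

The slopes $L_i'$ are at most one in absolute value, and $F$ is an average of threshold sequences. By Doob's inequality,

$$\mathbb E\sum_i\sigma_iL_i(F_i)\le\mathbb E\max_l\Big|\sum_{i\ge l}\sigma_iL_i'\Big|\le2\sqrt t .$$

*Step 3: One band.* Fix $\omega$ of depth $j$, and a number $\theta>0$. For $f\in\mathcal M(D)$ define

$$V_\omega(f)=\sum_{\iota=1,2}V\Big(\big(g^\iota_{J_{\omega i}}(f_i)\big)_{i=1}^t\Big),\qquad M_\omega(f)=\#\{i\in G_\omega:f_i\in J_{\omega i}\}.$$

Let $h^{\iota n}(f)$ be the sequence $\big(\chi_n(g^\iota_{J_{\omega i}}(f_i))\big)_{i\in G_\omega}$. Apply Lemma B.1 with $\beta=\Lambda\theta2^{-n}/\rho_n$ and $\gamma=\Lambda(j+1)/(\theta\rho_n)$, and multiply by $\rho_n$. This gives

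$$\mathbb E\max_f\Big[\rho_n\sum_{i\in G_\omega}\sigma_{i\iota n}h_i^{\iota n}(f)-\Lambda\theta2^{-n}V(h^{\iota n}(f))-\frac{\Lambda(j+1)}\theta\sum_{i\in G_\omega}h_i^{\iota n}(f)\Big]\le\frac{\Lambda(j+1)|G_\omega|/\theta}{e^{2(j+1)\Lambda^2/b_n^2}-1}.$$

If $b_n$ has rank $r$, then $\Lambda^2/b_n^2\ge\ln(r+1)$. The denominator on the right is then at least $(r+1)^{2j+2}-1\ge4^jr(r+2)$. So the reciprocals of the denominators sum over $n$ to at most $4^{-j}$.

By (B.3), the subtracted terms sum over $\iota$ and $n$ to at most

$$p_\omega(f)=\Lambda\Big[3\theta V_\omega(f)+\frac{2(j+1)}\theta M_\omega(f)\Big].$$

Add the inequalities over $\iota$ and $n$, and apply Lemmas B.3 and A.1. We obtain

$$\mathbb E\max_f\Big[\sum_{i\in G_\omega}\sigma_i\psi_{\omega i}(f_i)-C_0p_\omega(f)\Big]\le\frac{2C_0\Lambda(j+1)}\theta\,4^{-j}|G_\omega| .$$

The maximum is at least the value at $f=F$. Hence

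$$\mathbb E\sum_{i\in G_\omega}\sigma_i\psi_{\omega i}(F_i)\le C\Lambda\Big[\theta\,\mathbb EV_\omega(F)+\frac{j+1}\theta\big(\mathbb EM_\omega(F)+4^{-j}|G_\omega|\big)\Big]. \tag{B.6}$$

*Step 4: All bands of one depth.* In this step, sums over $\omega$ run over the $2^j$ intervals of depth $j$. We have $\sum_\omega|G_\omega|\le2t$, so (B.5) gives

$$\sum_\omega\mathbb EM_\omega(F)\le2t\,2^{-j}.$$

We claim also that $\sum_\omega\mathbb EV_\omega(F)\le8$. Fix $\iota$ and write $g_{\omega i}=g^\iota_{J_{\omega i}}(F_i)$, with the convention $F_0=\underline q_{\omega0}=\overline q_{\omega0}=g_{\omega0}=0$. All three of $F_i$, $\underline q_{\omega i}$ and $\overline q_{\omega i}$ are nondecreasing in $i$, and $g_{\omega i}$ is positive only if $F_i\in J_{\omega i}$. Therefore

$$(g_{\omega i}-g_{\omega,i-1})_+\le2\big[(F_i-F_{i-1})+(\overline q_{\omega i}-\overline q_{\omega,i-1})\big]\mathbf 1\{F_i\in J_{\omega i}\}.$$

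Sum over $\omega$ and $i$. Since the bands at $i$ are disjoint, the increments of $F$ contribute at most $2F_t\le2$. By (B.5), the increments of $\overline q$ contribute at most $2\sum_\omega2^{-j}\,\overline q_{\omega t}\le2$ in expectation. Adding the two values of $\iota$ proves the claim.

*Step 5: Summing over depths.* Take $\theta=\sqrt{(j+1)t2^{-j}}$ in (B.6). By Step 4, depth $j$ contributes at most $C\Lambda\sqrt t\,\sqrt{(j+1)2^{-j}}$. These terms are summable over $j$. Since $\Lambda\ge1$, the affine part from Step 2 is absorbed as well. ■

**Proof of Theorem 4:** Let $N=\lfloor\log_2(k\wedge t)\rfloor$ and $\Lambda=\Lambda(k\wedge t)=\Lambda(2^N)$.

*Upper bound.* Fix a sample, order it so that $x_1\le\dots\le x_t$, and put $\ell_i=u(y_i,\cdot)$. Each rule in $\mathcal F_B$ yields a nondecreasing sequence $f\in\mathcal M(B)$. Let $Z_f=\sum_i\sigma_i\ell_i(f_i)$. By (A.1), it suffices to prove

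$$\mathbb E\max_{f\in\mathcal M(B)}|Z_f|\le C\Lambda\sqrt t. \tag{B.7}$$

Comparing with one fixed $f$, and using the symmetry of the signs, gives $\mathbb E\max|Z_f|\le\sqrt t+2\,\mathbb E\max Z_f$.

Round each $f_i$ down to $\bar f_i\in D$. Then $\bar f\in\mathcal M(D)$, and Lemma B.4 bounds the contribution of $\sum_i\sigma_i\ell_i(\bar f_i)$. It remains to bound

$$\mathbb E\max_f\sum_i\sigma_i\big(\ell_i(f_i)-\ell_i(\bar f_i)\big), \tag{B.8}$$

in which every coefficient is at most $\rho_N$ in absolute value. If $t\le k$, then (B.8) is at most $t\rho_N\le b_N\sqrt{2t}$.

Suppose $k<t$. A sequence in $\mathcal M(B)$ is determined by the $k$ ordered counts $\#\{i:f_i\le a\}$, for $a\in B\setminus\{\max B\}$. Given $0<\eta\le1$, round these counts down to multiples of $\lceil\eta^2t/k\rceil$. This changes at most $\eta^2t$ coordinates, and so moves the vector of coefficients in (B.8) by at most $2\eta\rho_N\sqrt t$. The number of rounded sequences is at most

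$$\binom{k+\lfloor k/\eta^2\rfloor}{k}\le\big(e(1+\eta^{-2})\big)^k .$$

For $\eta\ge1$, one ball of radius $2\eta\rho_N\sqrt t$ covers all the vectors. By Dudley's bound, (B.8) is at most $C\rho_N\sqrt{kt}\le Cb_N\sqrt t$. Since $b_N\le\Lambda$, this proves (B.7).

*Lower bound.* First let $x$ be uniform on $\{1,2\}$ and let $y=\max B$. Take $f(1)=\min B$ and $f(x)=\max B$ for $x\ge2$. By (5), the payoff takes two equally likely values at least $\kappa\rho(\frac12)\ge\kappa/2$ apart. Hence

$$\Delta_t(\mathcal F_B)\ge c\kappa/\sqrt t. \tag{B.9}$$

This settles the case $N\le1$, where $\Lambda\le2$.

Now let $N\ge2$ and $Q=2^N$. Taking every $\lfloor k/Q\rfloor$-th action of $B$ gives actions $a_1<\dots<a_Q$ with gaps at least $1/(4Q)$. Let $P$ make $x$ uniform on $\{1,\dots,Q\}$, with $y=a_x$.

Put $\xi_x=\sum_{i:x_i=x}\sigma_i$. Then $\mathbb E\xi_x^2=t/Q\ge1$ and $\mathbb E\xi_x^4\le4(t/Q)^2$. By Hölder's inequality, the common value of $\mathbb E|\xi_x|$ is at least $\frac12\sqrt{t/Q}$. The law of $(\xi_x)$ is unchanged by flipping the sign of any coordinate. Jensen's inequality, (A.1) and (B.9) therefore give

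$$\frac{W}{2\sqrt{tQ}}\le R_P(\mathcal F_B)\le\frac C\kappa\Delta_t(\mathcal F_B),\quad\text{where}\quad W=\mathbb E\max_{f\in\mathcal F_B}\sum_{x=1}^Q\sigma_x\big[u(a_x,f(x))-u(a_x,a_x)\big].$$

It is enough to show that $W\ge c\kappa\Lambda\sqrt Q$.

We first select the scales. Since $b_{n+1}\le\sqrt2\,b_n$, dropping the two finest scales changes $\Lambda$ by at most a universal factor. So there are a number $b$ and $r$ indices $n\le N-2$ with $b_n\ge b$, such that $b\sqrt{\log_2(r+1)}\ge c\Lambda$. Let $S$ consist of the $\lceil r/2\rceil$ smallest of these indices, and put

$$p=\lceil\log_{16}(r+1)\rceil,\qquad\tau=\frac{\kappa b}{100}\sqrt{\frac pQ}.$$

For $n\in S$ we have $2^{N-n-2}\ge2^{\lfloor r/2\rfloor}\ge p$. Also $|S|\,16^{-p}\ge1/64$.

For each $n\in S$, partition $\{1,\dots,Q\}$ into $2^n$ consecutive *blocks* $I$ of size $2^{N-n}$, and define

$$Z_I=\sum_{x\in I}\sigma_x\big[u(a_x,a_{\min I})-u(a_x,a_x)\big].$$

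Call $I$ *good* if $|Z_I|\ge\tau|I|$.

Each half of $I$ contains at least $|I|/4$ points with $a_x-a_{\min I}\ge2^{-n}/16$. By (5), their weights are at least $\kappa\rho_n/16$ in absolute value. Note that $\rho_n=b_n\sqrt{|I|/Q}$. By Lemma A.2, the contribution of either half to $Z_I$ is at least $\tau|I|$ with probability at least $16^{-p}$. That contribution is symmetric, so conditionally on the signs in the other half, $I$ is good with probability at least $16^{-p}$.

Fix $x$, and examine the blocks containing it from the smallest to the largest. When we reach $I$, all earlier blocks lie in the half of $I$ that contains $x$. Therefore

$$\mathbb P(x\text{ lies in no good block})\le(1-16^{-p})^{|S|}\le e^{-1/64}.$$

Let $\mathcal I$ be the family of maximal good blocks. They are disjoint, and $\mathbb E\sum_{I\in\mathcal I}|Z_I|\ge c\tau Q$. Reversing all signs preserves $\mathcal I$, so $\mathbb E\sum_{I\in\mathcal I}(Z_I)_+$ is half of this expectation.

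Finally, set $f(x)=a_{\min I}$ on each $I\in\mathcal I$ with $Z_I>0$. Set $f(x)=a_x$ for the other $x\le Q$, and $f(x)=a_Q$ for $x>Q$. This rule belongs to $\mathcal F_B$. Hence

$$W\ge\mathbb E\sum_{I\in\mathcal I}(Z_I)_+\ge c\tau Q\ge c\kappa\Lambda\sqrt Q. \qquad ■$$

**Proof of Theorem 2:** The payoff $-\rho(|y-a|)$ satisfies (3) by subadditivity and monotonicity, (4) by concavity, and (5) with $\kappa=1$. Apply Theorem 4. ■

**Proof of Theorem 3:** By Theorem 2, precision is cheap if and only if $\Lambda$ is bounded. On $[2^{-n-1},2^{-n}]$, the ratio $\rho(s)^2/s$ lies between $b_n^2/2$ and $2b_n^2$. So (2) holds for some $\lambda$ if and only if $\sum_ne^{-\lambda/b_n^2}$ converges for some $\lambda$.

If $\Lambda\le L$, take $\lambda=2L^2$. Every partial sum of the series is then at most $\sum_r(r+1)^{-2}$. Conversely, if the series converges, we can enlarge $\lambda$ until its sum is at most $1/2$. For every $m$ and $r$ we then have $re^{-\lambda/b_{(r)}^2}\le1/2$, that is, $b_{(r)}^2\ln(2r)\le\lambda$. So $\Lambda$ is bounded, which proves part 1.

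For part 2, let $N=\lfloor\log_2t\rfloor$. Since $b_N\le\Lambda(t)\le\sum_{n\le N}b_n$,

$$\frac{\rho(0+)}{\sqrt2}\le\frac{\Lambda(t)}{\sqrt t}\le\sum_{n=0}^N2^{(n-N)/2}\rho(2^{-n}).$$

The right side tends to zero if $\rho(0+)=0$. Both claims now follow from Theorem 2. ■

## C Proof of the Proposition in Section 5

**Proof of Proposition 5:** The regret of the empirically best rule is at most $2\Delta_t(\mathcal F_A)$, so the upper bound follows from Theorem 2.

The lower bound uses Assouad's method (see Tsybakov (2009)). Fix $Q=2^n\le m$, and put $d=\lfloor K/Q\rfloor/K\ge1/(2Q)$ and $\delta=\frac14\sqrt{Q/t}$. Let $x$ be uniform on $\{1,\dots,Q\}$. Given $x$, the outcome is either $(x-1)d$ or $xd$. One of the two, called $y_x^+$, has probability $(1+\delta)/2$. The choices of the $y_x^+$ define $2^Q$ environments.

By subadditivity, the expected loss from action $a$ at $x$ is at least

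$$\frac{1-\delta}2\rho(d)+\delta\,\rho(|a-y_x^+|),$$

with equality at $a=y_x^+$. The rule $x\mapsto y_x^+$ is thus optimal, and it is nondecreasing. Moreover, the excess losses of any action at $x$ under the two choices of $y_x^+$ add up to at least $\delta\rho(d)$.

Consider two environments that differ only at $x$. The Kullback–Leibler divergence between their sample distributions is

$$\frac tQ\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{3t\delta^2}Q=\frac3{16}.$$

By Pinsker's inequality, their total variation distance is less than $1/2$. The expected excess loss of any procedure at $x$, averaged over the pair, is therefore at least $\delta\rho(d)/4$. Averaging over $x$ and over all the environments shows that, in one of them, regret is at least

$$\frac{\delta\rho(d)}4\ge\frac{b_n}{32\sqrt t}.$$

Maximizing over $n$ completes the proof. ■

## References

AL-NAJJAR, N. I., AND M. PAI (2009): "Coarse Decision Making," Northwestern University, March version. Revised as "Coarse Decision Making and Overfitting," *Journal of Economic Theory*, 150 (2014), 467–486.

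ALON, N., S. HANNEKE, S. MORAN, AND T. WAKNINE (2026): "Uniform Convergence at Optimal Rate and Scale," arXiv:2610.24336.

KITAGAWA, T., S. SAKAGUCHI, AND A. TETENOV (2021): "Constrained Classification and Policy Learning," arXiv:2106.12886.

LEDOUX, M., AND M. TALAGRAND (1991): *Probability in Banach Spaces*. Springer, Berlin.

LEWKO, A., AND M. LEWKO (2015): "An Exact Asymptotic for the Square Variation of Partial Sum Processes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 51(4), 1597–1619.

LI, Y., P. LONG, AND A. SRINIVASAN (2001): "Improved Bounds on the Sample Complexity of Learning," *Journal of Computer and System Sciences*, 62(3), 516–527.

ŁOCHOWSKI, R. (2011): "Truncated Variation, Upward Truncated Variation and Downward Truncated Variation of Brownian Motion with Drift: Their Characteristics and Applications," *Stochastic Processes and their Applications*, 121(2), 378–393.

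MAURER, A. (2016): "A Vector-Contraction Inequality for Rademacher Complexities," in *Algorithmic Learning Theory*, pp. 3–17. Springer.

MEIR, R., AND T. ZHANG (2003): "Generalization Error Bounds for Bayesian Mixture Algorithms," *Journal of Machine Learning Research*, 4, 839–860.

MIŁOŚ, P. (2013): "Exact Representation of Truncated Variation of Brownian Motion," arXiv:1311.2415.

QIAN, J. (1998): "The $p$-Variation of Partial Sum Processes and the Empirical Process," *Annals of Probability*, 26(3), 1370–1383.

RUDELSON, M., AND R. VERSHYNIN (2006): "Combinatorics of Random Processes and Sections of Convex Bodies," *Annals of Mathematics*, 164(2), 603–648.

SIMON, H. A. (1955): "A Behavioral Model of Rational Choice," *Quarterly Journal of Economics*, 69(1), 99–118.

TALAGRAND, M. (2021): *Upper and Lower Bounds for Stochastic Processes*, 2nd edn. Springer, Cham.

TAYLOR, S. J. (1972): "Exact Asymptotic Estimates of Brownian Path Variation," *Duke Mathematical Journal*, 39(2), 219–241.

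TSYBAKOV, A. B. (2009): *Introduction to Nonparametric Estimation*. Springer, New York.

TVERSKY, A., AND D. KAHNEMAN (1992): "Advances in Prospect Theory: Cumulative Representation of Uncertainty," *Journal of Risk and Uncertainty*, 5(4), 297–323.

VAN DER VAART, A. W., AND J. A. WELLNER (1996): *Weak Convergence and Empirical Processes*. Springer, New York.
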